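# EXACT MAXIMUM PRINCIPLE AND LIMITS OF ADJOINT VARIABLES IN LINEAR CONTROL PROBLEMS WITH BOUNDED STATE VARIABLES

Claude

*Autonomous unpublished manuscript*

Volin's generalized maximum principle (g.m.p.) uses a sequence of multipliers, and its normalized limit can lose all information about the criterion. The limit without normalization is determined here for feasible relaxed problems that are linear in the state and have bounded measurable data and bounded controls. No constraint qualification is assumed. The limit is a family of linear forms with values in $[-\infty,+\infty]$. It gives a normal maximum principle, local in time, that is necessary and sufficient. The directions in which all such limits are finite are found exactly. They include all differences of feasible states, and they give a dual problem whose minimum is always attained. A planar example shows that the adjoint variables may need a different order of growth at every instant, and that cones of feasible directions do not determine optimality.

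## 1. Linear State Variable Problem

On $T=[t_0,t_1]$ we study the problem

$$l\,y(t_1)\to\max,\qquad \dot y\in a(t)y+W(t),\quad y(t_0)=x^0, \tag{1.1}$$

$$Py(t_1)+q=0,\qquad g(y(t),t):=c(t)y(t)+d(t)\le0\ \text{ a.e.} \tag{1.2}$$

Here $y\in R^n$, and $a,c,d$ are bounded and measurable. The map $W$ is measurable and uniformly bounded, with nonempty compact convex values. Covectors are rows, and $\Phi(t,s)$ is the transition matrix of $\dot y=ay$.

The linear problem of /1/ has right-hand side $a(t)y+b(u,t)$, $u\in V$. It corresponds to $W(t)=\overline{\rm co}\,b(V,t)$. By the relaxation theorem, the limit trajectories of its generalized solutions are the optimal trajectories of (1.1), (1.2).

An *arc* is an absolutely continuous function on a nondegenerate closed subinterval of $T$ that satisfies the inclusion and $g\le0$ almost everywhere. It need not extend to a longer interval. A *feasible trajectory* is an arc on $T$ that meets both boundary conditions.

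Our only further assumption is that a feasible trajectory exists. The set of them is then convex and compact in $C(T)$. Let $\bar I$ be the maximum of the criterion on this set and $\Delta$ its maximum minus its minimum. Let $S(t)$ be the set of values of feasible trajectories at time $t$.

A *multiplier* is a pair $(\lambda,\mu)$ with $\mu\ge0$ bounded and measurable. Its adjoint variable $p$ and its gap $\varepsilon\ge0$ are defined by

$$\dot p=-pa+\mu c,\qquad p(t_1)=l+\lambda P, \tag{1.3}$$

$$\varepsilon=\max_y\Big[l\,y(t_1)+\lambda(Py(t_1)+q)-\int_T\mu\, g(y,t)\,dt\Big]-\bar I, \tag{1.4}$$

where $y$ runs over the solutions of the initial value problem in (1.1). A sequence of multipliers is *minimizing* if $\varepsilon_k\to0$. The multipliers of the g.m.p. form such a sequence /1, §4/.

Volin proved that the g.m.p. is necessary and sufficient for this problem. He also showed by an example that the condition obtained by normalizing the multipliers and passing to the limit is strictly weaker. We ask: **what do the adjoint variables converge to if they are not normalized, and does this limit still characterize optimality?**

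Exact normal conditions for convex control problems are known under interiority assumptions /2, 3/, and under the existence of a relative radial point of the feasible set /4/. The nondegenerate principles of /5/ need controllability. The conditions of /1, 6/ need no qualification but involve sequences. In convex programming, qualifications can be removed by facial reduction /7/ or by lexicographic multipliers /8, 9/. We borrow the lexicographic idea, and Section 6 shows why the classical multipliers do not suffice to carry out a facial reduction here.

Let $x$ be optimal and $w_x=\dot x-ax$. For a given multiplier put

$$h(t)=\max_{w\in W(t)}p(t)(w-w_x(t))-\mu(t)g(x(t),t).$$

Both terms of $h$ are nonnegative. For an absolutely continuous $y$ we always write $\delta=y-x$. By (1.3),

$$\frac d{dt}(p\delta)=\mu\,g(y,t)-\mu\,g(x,t)+p(\dot y-ay-w_x). \tag{1.5}$$

Integration over $T$ and maximization in (1.4) give $\varepsilon=\int_Th\,dt$. Along any arc, (1.5) gives

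$$p(t)\delta(t)\le p(s)\delta(s)+\int_s^th\,d\tau,\qquad s<t. \tag{1.6}$$

We shall perturb the problem by finitely many *jumps* $(\tau_j,\xi_j)\in T\times R^n$. A *broken trajectory* is a function

$$y(t)=y^\circ(t)+\sum_{\tau_j\le t}\Phi(t,\tau_j)\xi_j,$$

where $y^\circ$ solves the initial value problem in (1.1). It is feasible if it satisfies (1.2). Let $v$ be the maximum of $l\,y(t_1)$ over the feasible broken trajectories, with $v=-\infty$ if there are none. It is a concave function of the $\xi_j$. For a single jump we write $v(t,\xi)$.

<u>Lemma 1</u>. $\;v-\bar I=\inf_{(\lambda,\mu)}\big[\varepsilon+\sum_jp(\tau_j)\xi_j\big]$. In particular, minimizing sequences exist.

<u>Proof</u>. Evaluate the bracket in (1.4) on a broken trajectory. By (1.3), the jumps add $\sum p(\tau_j)\xi_j$ to its value on $y^\circ$. Its infimum over multipliers is $l\,y(t_1)$ if $y$ is feasible, and $-\infty$ otherwise. The bracket is affine in $(\lambda,\mu)$. It is also affine and weakly continuous in $\dot y^\circ-ay^\circ$, which ranges over a weakly compact convex subset of $L_2$. Hence the maximum and the infimum can be interchanged, by the minimax theorem /10/. ∎

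<u>Lemma 2</u>. Let $(\tau_j,\xi_j)$ and real numbers $\rho_j$ be given, $j=1,\dots,m$. Suppose that for every nonzero $\theta\in R^m_+$ the value for the jumps $(\tau_j,\theta_j\xi_j)$ satisfies

$$v-\bar I<\sum_j\theta_j\rho_j. \tag{1.7}$$

Then for every $\eta>0$ there is a multiplier with $\varepsilon<\eta$ and $p(\tau_j)\xi_j<\rho_j$ for all $j$.

<u>Proof</u>. The gap is convex in the multiplier, and $p$ is affine in it. So the vectors that dominate some vector $(\varepsilon,p(\tau_1)\xi_1,\dots,p(\tau_m)\xi_m)$ form a convex set. If the assertion fails, this set misses the open orthant below $(\eta,\rho_1,\dots,\rho_m)$. Separation gives $\theta_0,\dots,\theta_m\ge0$, not all zero, such that

$$\theta_0\varepsilon+\sum_{j\ge1}\theta_jp(\tau_j)\xi_j\ge\theta_0\eta+\sum_{j\ge1}\theta_j\rho_j$$

for every multiplier. Scale so that $\theta_0\le1$. Since $\varepsilon\ge0$, Lemma 1 yields $v-\bar I\ge\theta_0\eta+\sum\theta_j\rho_j$. This contradicts (1.7) if some $\theta_j$ with $j\ge1$ is positive. Otherwise $\theta_0>0$, and we get $0\ge\theta_0\eta$, which is also false. ∎

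## 2. Extended Linear Forms

Take orthonormal rows $e_1,\dots,e_r$, where $0\le r\le n$, and one more row $e_0$. They define an *extended linear form* $\ell:R^n\to[-\infty,+\infty]$ as follows. If $e_1\xi=\dots=e_r\xi=0$, then $\ell(\xi)=e_0\xi$. Otherwise $\ell(\xi)=\pm\infty$, with the sign of the first nonzero number among $e_1\xi,\dots,e_r\xi$.

Such a form is homogeneous, with $0\cdot\infty=0$. It is additive whenever the sum is not $\infty-\infty$. Convergence of rows to $\ell$ means convergence at every $\xi$. A family of forms is *Borel* if $r,e_0,\dots,e_r$ can be chosen as Borel functions of $t$.

These forms are the linear extended functions of Waggoner /11/ and the astral points of Dudík, Schapire and Telgarsky /12/. The next lemma restates the sequential compactness and first countability proved in /12/, combined with the measurable subsequences of /13/.

<u>Lemma 3</u>. (a) For any Borel row functions $p_k(t)$ there are Borel indices $k_1(t)<k_2(t)<\dots$ and a Borel family of forms $\psi(t)$ such that $p_{k_j(t)}(t)\to\psi(t)$ for every $t$.

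(b) For every form $\ell$ there are countably many pairs $(\xi_j,\rho_j)\in R^n\times R$ with $\ell(\xi_j)<\rho_j$ and the following property. Any sequence of rows that eventually satisfies each inequality $p_k\xi_j<\rho_j$ converges to $\ell$.

<u>Proof</u>. (a) For a bounded scalar sequence $z_k(t)$, let $k_j(t)$ be the least $k>k_{j-1}(t)$ for which $z_k(t)$ is within $1/j$ of the lower limit. Do this successively for the coordinates of $p_k/(1+|p_k|)$.

Where the resulting limit has norm less than one, the subsequence of $p_k$ converges to a row $e_0$. Where it has norm one, call it $e_1$. Then $p_k\xi\to\pm\infty$ according to the sign of $e_1\xi$, whenever $e_1\xi\ne0$. At these times, project $p_k$ onto the orthogonal complement of $e_1$ and repeat. The process ends after at most $n$ projections.

(b) Identify $e_i$ with a column. Let $f$ run over a basis of the common kernel of $e_1,\dots,e_r$, and let $M=1,2,\dots$. Take the pairs

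$$(-e_r,\,-M)\ \ (\text{if } r>0),\qquad (Me_{i+1}-e_i,\,0)\ \ (1\le i<r),\qquad(\pm f,\ \pm e_0f+1/M).$$

They force $p_ke_r\to+\infty$, $\;p_ke_i/p_ke_{i+1}\to+\infty$ and $p_kf\to e_0f$. Hence $p_k\to\ell$. ∎

## 3. Exact Maximum Principle

Let $x$ be feasible. A *costate* of $x$ is a family $\psi(t)$, $t\in T$, of extended linear forms such that

$$t\mapsto\psi(t)\big(y(t)-x(t)\big)\ \text{ is nonincreasing along every arc } y, \tag{3.1}$$

$$\psi(t_1)(\xi)=l\xi\quad\text{whenever }P\xi=0. \tag{3.2}$$

Condition (3.2) is transversality with cost multiplier one. Condition (3.1) is local in time, since monotonicity can be checked on arbitrarily short intervals. It does not refer to the feasible set or to the value function.

Condition (3.1) also contains the adjoint equation. If all components of $g(x(\tau),\tau)$ are below a negative constant on $[s,t]$, then $x\pm\theta\Phi(\cdot,s)\xi$ are arcs for small $\theta$. Therefore $\psi(t)(\Phi(t,s)\xi)=\psi(s)(\xi)$.

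<u>Theorem 1</u>. A feasible trajectory $x$ is optimal if and only if it has a costate. If $x$ is optimal, every minimizing sequence yields a Borel costate such that each $\psi(t)$ is the limit of a subsequence of $p_k(t)$, which may depend on $t$, and

$$\psi(t)\big(w-w_x(t)\big)\le0\quad\text{for all }w\in W(t),\ \text{ for almost every }t. \tag{3.3}$$

<u>Proof</u>. If $\psi$ is a costate and $y$ is feasible, then

$$l\delta(t_1)=\psi(t_1)(\delta(t_1))\le\psi(t_0)(0)=0.$$

So $x$ is optimal.

Conversely, let $x$ be optimal and take a minimizing sequence. Since $\int h_k\to0$, we may assume that $h_k\to0$ almost everywhere. Fix a countable dense set $Q\subset T$. By Lemma 3(a) and a diagonal choice, we may also assume that $p_k(\tau)$ converges to a form at every $\tau\in Q$. Now apply Lemma 3(a) to this sequence to obtain $\psi$.

Let $y$ be an arc on $[s,t]$, and choose $\tau\in Q\cap(s,t)$. By (1.6),

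$$p_k(\tau)\delta(\tau)\le p_k(s)\delta(s)+\varepsilon_k,\qquad p_k(t)\delta(t)\le p_k(\tau)\delta(\tau)+\varepsilon_k .$$

Use the subsequence belonging to $s$ in the first inequality and the one belonging to $t$ in the second. At $\tau$ both subsequences have the limit $\psi(\tau)$. Thus

$$\psi(t)(\delta(t))\le\psi(\tau)(\delta(\tau))\le\psi(s)(\delta(s)),$$

which is (3.1). Condition (3.2) follows from (1.3). Finally, (3.3) follows from $p_k(t)(w-w_x(t))\le h_k(t)$. ∎

<u>Example 1</u>. The example of /1/ is

$$y(2)\to\max,\quad |\dot y|\le1,\quad y(0)=-1/2,\quad(1-t)y\le0 .$$

Every feasible trajectory satisfies the normalized principle. An optimal one has the costate $\psi=0$ on $[0,1)$, $\psi=1$ on $[1,2]$. No measure multiplier can produce this jump, because $c(1)=0$.

The next theorem shows that (3.1) and (3.2) describe the possible limits exactly. It also gives the marginal value of an impulse, again with no qualification.

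<u>Theorem 2</u>. Let $x$ be optimal.

(a) For every costate $\psi$ and every countable set $Q\subset T$ there is a minimizing sequence with $p_k(t)\to\psi(t)$ for all $t\in Q$.

(b) For every $t\in T$ and $\xi\in R^n$,

$$\lim_{\theta\downarrow0}\frac{v(t,\theta\xi)-\bar I}{\theta}=\min_\psi\psi(t)(\xi). \tag{3.4}$$

The minimum is taken over all costates and is attained, possibly at $\pm\infty$.

<u>Proof</u>. We first show that (1.7) holds whenever a costate satisfies $\psi(\tau_j)(\xi_j)<\rho_j$ for all $j$. Follow $\psi(t)(\delta(t))$ along a feasible broken trajectory with jumps $\theta_j\xi_j$. Its value before any jump at $t_0$ is zero, and it does not increase between jumps. For the jumps themselves we use

$$\psi(\tau_j)(\alpha)\le A<+\infty,\quad\theta_j>0\quad\Longrightarrow\quad\psi(\tau_j)(\alpha+\theta_j\xi_j)<A+\theta_j\rho_j .$$

Additivity applies here because neither summand is $+\infty$. The final value is $l\,y(t_1)-\bar I$, by (3.2). This proves (1.7).

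(a) Enumerate the inequalities that Lemma 3(b) supplies for all the forms $\psi(t)$, $t\in Q$. By Lemma 2, some multiplier with gap less than $1/k$ satisfies the first $k$ of them. These multipliers form the required sequence.

(b) By concavity, the limit $D$ in (3.4) exists and equals the supremum of the quotients. The first paragraph gives $D\le\psi(t)(\xi)$ for every costate. This settles the case $D=+\infty$.

If $D<+\infty$, choose real numbers $\rho_k>D$ tending to $D$. Lemma 2 gives multipliers with $\varepsilon_k<1/k$ and $p_k(t)\xi<\rho_k$. Theorem 1 then gives a costate with $\psi(t)(\xi)\le D$. ∎

## 4. Finite Part of the Adjoint Variable

Put

$$Z(t)=\{\xi:\ |\xi|\le1,\ \ v(t,\xi)>-\infty,\ \ v(t,-\xi)>-\infty\}.$$

This set is convex and symmetric. Hence the union $N(t)$ of its multiples is a subspace, and $N(t)$ does not depend on the criterion.

The subspace $N(t)$ contains $S(t)-S(t)$. Indeed, we may follow one feasible trajectory before $t$ and another from $t$ on, in either order.

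<u>Theorem 3</u>. Let $x$ be optimal.

(a) Every multiplier satisfies

$$|p(t)\xi|\le\Delta+\varepsilon\qquad\text{for all }t\in T,\ \ \xi\in S(t)-S(t). \tag{4.1}$$

(b) The following are equivalent:

1. $\xi\in N(t)$;
2. $p_k(t)\xi$ is bounded along every minimizing sequence;
3. $\psi(t)(\xi)$ is finite for every costate.

(c) Every minimizing sequence has a single subsequence such that $p_k(t)\xi\to\psi(t)(\xi)$ for all $t\in T$ and all $\xi\in N(t)$. Here $\psi$ is a Borel costate satisfying (3.3).

<u>Proof</u>. (a) Let $y,z$ be feasible. Apply (1.6) to $y$ on $[t_0,t]$ and to $z$ on $[t,t_1]$:

$$p(t)(y(t)-x(t))\le\int_{t_0}^th\,d\tau,\qquad p(t)(z(t)-x(t))\ge-\Delta-\int_t^{t_1}h\,d\tau .$$

Subtract, and then interchange $y$ and $z$.

(b) Broken trajectories with one jump of size at most one are uniformly bounded. So there is a constant $C$ with $v(t,\pm\xi)\ge\bar I-C$ for all $t$ and all $\xi\in Z(t)$. Lemma 1 gives

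$$|p(t)\xi|\le C+\varepsilon,\qquad \xi\in Z(t). \tag{4.2}$$

Thus 1 implies 2. Theorem 2(a) shows that 2 implies 3. If 3 holds, then (3.4) is finite for both $\xi$ and $-\xi$. Hence $v(t,\pm\theta\xi)>-\infty$ for small $\theta>0$, which is 1.

(c) The subspaces $N(t)$ need not vary continuously, so we first reduce to countably many monotone functions.

Call an arc $y$ on $[t_0,\tau]$ a *left arc* if $y(t_0)=x^0$ and the sequence $p_k(\tau)\delta(\tau)$ is bounded. Call an arc on $[\tau,t_1]$ a *right arc* if it satisfies the terminal constraint and $p_k(\tau)\delta(\tau)$ is bounded. For either kind, the functions

$$p_k(t)\delta(t)-\int_{t_0}^th_k\,d\tau$$

are nonincreasing by (1.6), and are bounded at both endpoints uniformly in $k$. By Helly's theorem, a subsequence of $p_k\delta$ converges at every point of the interval.

Let $E^-(t)$ and $E^+(t)$ be the spans of the vectors $\delta(t)$ over the left and right arcs, respectively, that are defined at $t$. We claim that

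$$N(t)\subset E^-(t)+E^+(t),\qquad t_0<t<t_1. \tag{4.3}$$

Let $\xi\in Z(t)$. Take a feasible broken trajectory with jump $\xi$ at $t$, and let $\alpha$ be the value of $\delta$ just before the jump. By (1.6), $p_k(t)\alpha$ is bounded above and $p_k(t)(\alpha+\xi)$ is bounded below. By (4.2), $p_k(t)\xi$ is bounded. Hence both sequences are bounded. The two pieces are therefore a left arc and a right arc, and (4.3) follows.

Next, countably many left arcs suffice to span all the spaces $E^-(t)$, $t>t_0$. To see this, fix $m$ and let $T_m$ be the set of $t>t_0$ with $\dim E^-(t)=m$. For $t\in T_m$ choose $m$ left arcs whose vectors $\delta(t)$ form a basis. These vectors stay independent on some interval $(t-\eta_t,t]$. They therefore give a basis at every point of $T_m$ in that interval.

Countably many of these intervals cover $T_m$. Indeed, countably many of their interiors cover the union of all the interiors. The remaining points of $T_m$ have pairwise disjoint intervals, so they form a countable set.

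The same argument applies to right arcs. A diagonal subsequence now converges on $E^-(t)+E^+(t)$ for all interior times $t$. By (4.2), a further subsequence converges on $N(t_0)$ and $N(t_1)$ as well. Apply Theorem 1 to this subsequence. ∎

Thus the adjoint variables can blow up at time $t$ only if all feasible states at that time lie in a hyperplane. If $S(t)$ contains a ball of radius $\rho$, then $|p(t)|\le(\Delta+\varepsilon)/2\rho$, however the constraints degenerate at other times. Affine hulls of attainable states play a related part in McKenzie's discrete-time support prices /14/.

The classical equation reappears wherever the finite part is the whole space.

<u>Corollary</u>. Let $c,d$ be continuous and let $\Omega\subset T$ be an open interval. Suppose that for every $t\in\Omega$ we have $N(t)=R^n$ and $g(z,t)<0$ for some $z\in R^n$. Then the costate of Theorem 3(c) is an ordinary row function of locally bounded variation on $\Omega$, and

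$$d\psi=-\psi a\,dt+d\nu\,c$$

in the sense of distributions. Each $\nu_i\ge0$ is a locally finite measure on $\Omega$, concentrated on $\{t:g_i(x(t),t)=0\}$.

<u>Proof</u>. Fix $t\in\Omega$ and a corresponding $z$. The function $y=x+\Phi(\cdot,t)(z-x(t))$ satisfies $g_i(y,\cdot)\le-\eta<0$ for all $i$ on a neighborhood $[s,s']\subset\Omega$ of $t$. By (1.5),

$$\eta\int_s^{s'}\sum_i\mu_{k,i}\,d\tau\le\varepsilon_k+p_k(s)\delta(s)-p_k(s')\delta(s').$$

The right side is bounded by Theorem 3(b). Thus the measures $\mu_k\,dt$ are locally bounded. By (1.3), so are the functions $p_k$ and their variations. Pass to a weak limit $\nu$ in (1.3). The statement about supports follows from $0\le-\int\mu_kg(x,t)\,dt\le\varepsilon_k$. ∎

## 5. Exact Duality Theorem

The infimum in the generalized duality theorem of /1/ need not be attained; it is not attained in Example 1. Attainment is restored if we dualize the differential equation in the directions $N(t)$. For dualization of the state equation under an interiority assumption, see /15/.

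Let $Y$ consist of the pairs $(y,r)$ in which $y$ is absolutely continuous, $r$ is measurable, $y(t_0)=x^0$, (1.2) holds, and

$$\dot y-ay-r\in W(t),\qquad r(t)\in\gamma(t)Z(t)\quad\text{a.e.} \tag{5.1}$$

for some integrable $\gamma\ge0$. Let $\Pi$ be the set of Borel row functions $\pi$ for which $\pi(t)\xi$ is bounded on $\{(t,\xi):\xi\in Z(t)\}$.

<u>Theorem 4</u>. We have

$$\bar I=\min_{\pi\in\Pi}\ \sup_{(y,r)\in Y}\Big[l\,y(t_1)-\int_T\pi r\,dt\Big], \tag{5.2}$$

and the minimum is attained. Moreover, if the last condition in (5.1) is replaced by $r(t)\in\gamma(t)(S(t)-S(t))$, then

$$l\,y(t_1)\le\bar I+\Delta\int_T\gamma\,dt. \tag{5.3}$$

<u>Proof</u>. Taking $r=0$ shows that each supremum is at least $\bar I$.

Take the subsequence and the costate of Theorem 3(c), and let $\pi(t)$ be the row $e_0$ of $\psi(t)$. Since $\psi(t)$ is finite on $N(t)$, it coincides there with $\pi(t)$. Hence $\pi\in\Pi$ by (4.2). For $(y,r)\in Y$, identity (1.5) gives

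$$l\,y(t_1)-\bar I\le\varepsilon_k+\int_Tp_kr\,dt. \tag{5.4}$$

The integrands converge almost everywhere to $\pi r$, and they are bounded by $(C+\varepsilon_k)\gamma$. Dominated convergence proves (5.2). To get (5.3), use (4.1) in (5.4) and let $k\to\infty$. ∎

Inequality (5.3) is an exact penalty. When the defect in the equation is measured against the feasible states themselves, the weight $\Delta$ is always sufficient.

## 6. Problem with a Continuum of Scales

Condition (3.1) is local, but in general it is not a differential equation. One might hope to replace it by a pointwise condition, or by a finite hierarchy of classical multipliers. Consider the problem

$$y_2(1)\to\max,\qquad\dot y_1=u_1-y_2,\quad\dot y_2=u_2,\quad y(0)=0,\quad y_1\le0, \tag{6.1}$$

$$u\in V_\omega=\{0\le u_1\le1,\ \ |u_2|\le\omega(u_1)\}.$$

Here $\omega$ is continuous, concave and increasing on $[0,1]$. We assume that $\omega(0)=0$, $\omega(1)=1$, and $\omega(z)/z\to\infty$ as $z\downarrow0$.

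<u>Theorem 5</u>. (a) All the sets $V_\omega$ generate the same cone $\{u_1>0\}\cup\{0\}$. The trajectory $x=0$ is optimal if and only if

$$\int_0^1\frac{dz}{\omega(z)}=\infty. \tag{6.2}$$

(b) Let $\omega(z)=z\log(e/z)$. Then along every minimizing sequence

$$\frac{|p_k(s)|}{|p_k(t)|}\to\infty\qquad\text{for all }\ 0\le s<t\le1. \tag{6.3}$$

For every $t<1$, the rows $p_k(t)$ converge to the extended form with $e_1=(-1,0)$, $e_2=(0,1)$.

<u>Proof</u>. (a) The assertion about cones follows from $\omega(z)/z\to\infty$.

For a feasible process put $z(t)=\int_0^tu_1$. Extend $u_1$ by zero from $[0,t]$ to $[0,1]$. Jensen's inequality then gives $y_2(t)\le\omega(z(t))$. The state constraint gives

$$z(t)\le\int_0^ty_2\,d\tau\le\int_0^t\omega(z(\tau))\,d\tau .$$

Under (6.2), Osgood's lemma forces $z=0$. Hence $u=0$, and $x=0$ is optimal.

If the integral is finite, define $y_2$ by $\int_0^{y_2(t)}dz/\omega(z)=t$. This is possible on $[0,1]$ because $\omega\le1$. The control $u=(y_2,\omega(y_2))$ keeps $y_1=0$ and gives $y_2(1)>0$.

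(b) By (1.3), $p=(-M,B)$, where

$$M(t)=\int_t^1\mu\,d\tau\ge0,\qquad B(t)=1+\int_t^1M\,d\tau\ge1 .$$

The maximum of $B\omega(z)-Mz$ on $[0,1]$ is attained at $z=e^{-M/B}$. Thus $h=Be^{-M/B}\ge\exp(\dot B/B)$. Jensen's inequality on $[s,t]$ yields

$$\varepsilon\ge(t-s)\Big(\frac{B(t)}{B(s)}\Big)^{1/(t-s)},\qquad\text{that is,}\qquad\frac{B(s)}{B(t)}\ge\Big(\frac{t-s}{\varepsilon}\Big)^{t-s}. \tag{6.4}$$

Let $s<s'<t$. Since $M$ is nonincreasing, $(t-s')M(t)\le B(s')$. Therefore

$$|p(t)|\le\Big(1+\frac1{t-s'}\Big)B(s').$$

Now (6.4), applied on $[s,s']$, proves (6.3).

For $t<1$, (6.4) gives $B_k(t)\to\infty$. Also $B(t)-B(t+\eta)\le\eta M(t)$, so (6.4) gives $\liminf M_k(t)/B_k(t)\ge1/\eta$ for all small $\eta>0$. Hence $M_k(t)/B_k(t)\to\infty$, which identifies the limit. ∎

Compare $\omega(z)=z\log(e/z)$ with $\omega(z)=\sqrt z$. The trajectory $x=0$ is optimal in the first problem and not in the second. Yet the two problems have the same criterion, differential equation, state constraint and cone of feasible control directions.

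Consequently, **no condition that uses the control set only through the cones generated by $W(t)-w_x(t)$ can be both necessary and sufficient.** This applies to any system of adjoint equations combined with ordinary or lexicographic maximum conditions along $x$. In convex programming with finitely many constraints, by contrast, cones of feasible directions do determine optimality /16/.

By (6.3), any normalization of a minimizing sequence in the first problem has a finite nonzero limit at no more than one instant. The classical multipliers give no help either. Their maximum condition at $x=0$ forces the second adjoint component to vanish, and then the first vanishes as well. Only an atom at $t=0$ remains, with zero cost multiplier. It certifies nothing beyond the given equality $y_1(0)=0$, so facial reduction by these multipliers makes no progress. Theorems 1–4 nevertheless apply.

<u>Example 2</u>. Linearity in the state cannot simply be dropped. Consider

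$$y_2(1)\to\max,\quad \dot y\in[-1,1]^2,\quad y(0)=0,\quad y_1(1)=y_1(1)y_2(1)=0 .$$

Perturb any feasible control slightly so that $y_1(1)=\eta\ne0$, and take $\lambda=(y_2(1)/\eta,\,-1/\eta)$. The adjoint variable and the complementarity term of /1/ both vanish. Thus every feasible process satisfies the g.m.p. with zero adjoint variable, and no limit of these variables can characterize optimality.
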